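\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\Dval}{\mathcal{D}_{\mathrm{val}}}
\newcommand{\Fish}{\mathcal{I}_\gamma(S)}

\title{Shrinking the Nearest Gradient: A Short Proof of the Fisher--Coverage Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Information-aware bidding values an impression partly by what it teaches the recommendation model. Liu et al.\ (2026) measure this value by gradient coverage, and their main theorem bounds a Fisher-information uncertainty in terms of that coverage. We give a simpler proof, with the same hypotheses and constant. It consists of one Cauchy--Schwarz inequality, the expansion of one square, and a sum over the validation set. It also closes a gap: the original proof uses a lower bound on the validation gradients that the theorem does not assume. The same lines yield a sharper constant.
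\end{abstract}

\section{Introduction}

Paid promotion on a content platform buys both exposure and training data for the recommender. Optimal experimental design values such data through an inverse Fisher matrix, which is expensive to maintain during an auction. Liu et al.~\cite{liu} therefore bid on \emph{gradient coverage}, a score that depends only on the distance from each validation gradient to the nearest acquired gradient. The central justification for this choice is their Theorem~1: greater coverage gives a smaller upper bound on model uncertainty. That theorem is our subject. Their results on submodularity, regret and budget feasibility are separate, and we do not use or examine them.

A proof faces two challenges. The first is to control an inverse matrix using one nearby gradient. The original proof does this by the order-reversing property of matrix inversion and the Sherman--Morrison formula~\cite{sm}, which produce a ratio with a squared inner product in its numerator.

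The second is that validation gradients may be short. The original proof bounds that inner product from below as if both gradients had norm at least $m$, although this is assumed only for the acquired one. The step can fail (Section~\ref{sec:gap}).

We handle both challenges by approximating each validation gradient with a \emph{shrunken copy} of its nearest acquired gradient. This applies the reconstruction view of experimental design, due to Yu, Bi and Tresp~\cite{yu}, with a single explicit coefficient. The paper contributes the following.
\begin{itemize}
\item \textbf{Simpler Proof:} We prove the full theorem without an inversion formula or a comparison of inverse matrices. The only outside result used is Cauchy--Schwarz.
\item \textbf{Correctness:} The argument covers short validation gradients with no extra step, so the theorem holds as Liu et al.\ stated it.
\item \textbf{Sharper Constant:} The upper norm bound $L$ in the denominator of the coverage coefficient can be replaced by the lower norm bound $m$.
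\end{itemize}

\section{Preliminaries}

We keep the notation of~\cite{liu}. The validation set $\Dval$ has $k$ samples, and $S$ is a finite nonempty set of acquired samples. Each sample $x$ has a loss gradient $g(x)\in\mathbb{R}^d$, taken at a common model parameter. For our purposes these are arbitrary vectors. All norms are Euclidean.

\paragraph{Model Uncertainty.} For $\gamma>0$, the regularized empirical Fisher matrix and the total uncertainty are
\[
\Fish=\gamma I_d+\sum_{z\in S}g(z)g(z)^\top,
\qquad
G_\gamma(S)=\sum_{x\in\Dval}g(x)^\top\Fish^{-1}g(x).
\]
The latter is the regularized I-optimality criterion on the validation set.

\paragraph{Gradient Coverage.} For $\lambda>0$, the surrogate is
\[
U_\lambda(S)=\sum_{x\in\Dval}\max_{z\in S}\exp\!\big(-\lambda\|g(x)-g(z)\|^2\big).
\]
Each maximum is attained at an acquired gradient nearest to $g(x)$.

\section{Methods}

Let $v$ be a validation gradient and $u$ a nearest acquired gradient. Split $v=(v-su)+su$ for a scalar $s$. The ridge term $\gamma I_d$ controls the first part and the observation $uu^\top$ controls the second. As the proof shows, this gives
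\begin{equation}\label{eq:idea}
\gamma\,v^\top\Fish^{-1}v\le\|v-su\|^2+\gamma s^2 .
\end{equation}

Minimizing over $s$ would bring back the ratio that appears in the original proof. We instead fix one value $s\in[0,1]$ for all samples whose neighbor is close, and use $s=0$ for the rest. For fixed $s$, the right side of~\eqref{eq:idea} is affine in $\|v\|^2$, $\|u\|^2$ and $\|v-u\|^2$, so bounds on these quantities can be substituted term by term. The coefficient of $\|v\|^2$ is $1-s\ge0$, which is why an upper bound on $\|v\|$ suffices.

\section{Theoretical Analysis}

This section states the theorem and then the improvement that comes with our proof.

\begin{theorem}[Regularized Fisher--Coverage Relationship; Theorem 1 of~\cite{liu}]\label{thm:main}
Let $\gamma,\lambda,m>0$. Suppose that $\|g(x)\|\le L$ for every $x\in\Dval$ and $m\le\|g(z)\|\le L$ for every $z\in S$. Every $\tau\in(0,2m^2]$ then satisfies
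\begin{equation}\label{eq:main}
G_\gamma(S)\le\frac{kL^2}{\gamma}
-\frac{(2m^2-\tau)^2}{4\gamma^2\big(1+\frac{L^2}{\gamma}\big)}
\cdot\frac{U_\lambda(S)-ke^{-\lambda\tau}}{1-e^{-\lambda\tau}}.
\end{equation}
\end{theorem}

Appendix~\ref{app:proof} contains the complete proof. The right side of~\eqref{eq:main} is nonincreasing in $U_\lambda(S)$, and strictly decreasing when $\tau<2m^2$. A bidder who raises coverage thus improves a guarantee on uncertainty without forming the Fisher matrix.

\begin{remark}[Sharper Constant]\label{rem:sharp}
Inequality~\eqref{eq:main} also holds with $1+m^2/\gamma$ in place of $1+L^2/\gamma$ (Appendix~\ref{app:sharp}). For $m<L$, this is a strict improvement whenever~\eqref{eq:main} beats the trivial bound $kL^2/\gamma$.
\end{remark}

\section{Evaluation}

We compare the two proofs step by step, and then exhibit the gap on a small instance.

\subsection{Comparison of the Proofs}

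\begin{center}
\begin{tabular}{p{0.2\textwidth}p{0.42\textwidth}p{0.28\textwidth}}
\toprule
Task & Liu et al.~\cite[Appendix E.1]{liu} & This paper\\
\midrule
Reduce to one neighbor & Invert a semidefinite inequality, then apply Sherman--Morrison & Apply Cauchy--Schwarz\\[3pt]
Use its distance & Polarize, square, and bound the numerator and denominator of a ratio & Expand one square\\[3pt]
Allow $\|g(x)\|<m$ & Not covered & No extra step\\[3pt]
Pass to coverage & Bound both $G_\gamma$ and $U_\lambda$ through the number of covered samples, then eliminate that number & Add per-sample bounds\\
\bottomrule
\end{tabular}
\end{center}
The savings lie in the first three rows. The last row is the threshold comparison of Liu et al., carried out one sample at a time.

\subsection{A Short Validation Gradient}\label{sec:gap}

\textbf{Setup.} Take $d=1$ and $L=m=\gamma=\tau=1$, with one acquired gradient $u=1$ and one validation gradient $v=1/4$. The hypotheses hold, and $\|v-u\|^2=9/16\le\tau$.

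\noindent\textbf{Result Analysis.} For such a pair, the original proof asserts that $\langle u,v\rangle^2\ge(2m^2-\tau)^2/4$. Here this reads $1/16\ge1/4$. The proof would credit $u$ with reducing the uncertainty by $1/8$, although the uncertainty before acquiring $u$ is only $1/16$. The theorem survives because it measures the reduction from $L^2/\gamma$, which exceeds $\|v\|^2/\gamma$. Our proof uses this slack when it bounds $(1-s)\|v\|^2$ by $(1-s)L^2$.

\section{Related Work}

\subsection{Experimental Design as Reconstruction}
Yu, Bi and Tresp~\cite{yu} show that minimizing the regularized predictive variance on a target set is equivalent to regularized linear reconstruction of the targets from the selected samples. Inequality~\eqref{eq:idea} is the easy direction of that correspondence with one nonzero coefficient. It is not new, and we prove it directly. Shoham and Avron~\cite[Section 5]{shoham} bound an unregularized reconstruction criterion by nearest-neighbor distances, linking experimental design to the core-set method of Sener and Savarese~\cite{sener}.

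\subsection{Nearest-Neighbor Variance Bounds}
Williams and Vivarelli~\cite{williams} bound the posterior variance of a Gaussian process by retaining only the nearest observation. Lederer, Umlauft and Hirche~\cite{lederer} extend this to all observations in a ball. Liu et al.~\cite{liu} use the nearest-observation reduction in gradient space, and theirs is the only earlier argument for Theorem~\ref{thm:main} that we know. We take from them the statement, the choice of neighbor and the split at $\tau$. Our addition is the fixed shrinkage coefficient, which turns~\eqref{eq:idea} into their bound by direct substitution.

\section{Conclusion}
The Fisher--coverage bound follows from reconstructing each validation gradient with a multiple of its nearest acquired gradient. Fixing that multiple in advance shortens the proof, covers the short gradients that the original argument missed, and allows a better constant.

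\appendix
\section{Deferred Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:proof}
\begin{proof}
Fix a validation gradient $v$ and a nearest acquired gradient $u$. Put $w=\Fish^{-1}v$ and $q=\langle v,w\rangle$. It suffices to show
\begin{equation}\label{eq:point}
\gamma q\le L^2-\frac{(2m^2-\tau)^2}{4(\gamma+L^2)}\,\varphi,
\qquad\text{where }\ 
\varphi=\frac{e^{-\lambda\|v-u\|^2}-e^{-\lambda\tau}}{1-e^{-\lambda\tau}}\le1,
\end{equation}
since summing over $\Dval$ and dividing by $\gamma$ gives~\eqref{eq:main}.

We have $q=w^\top\Fish\,w\ge\gamma\|w\|^2+\langle u,w\rangle^2$. For any real $s$, Cauchy--Schwarz therefore gives
\[
q^2=\big(\langle v-su,w\rangle+s\langle u,w\rangle\big)^2
\le\big(\gamma^{-1}\|v-su\|^2+s^2\big)\,q .
\]
Hence, trivially if $q=0$ and by division otherwise,
\begin{equation}\label{eq:expand}
\gamma q\le\|v-su\|^2+\gamma s^2
=(1-s)\|v\|^2+s\|v-u\|^2-s\|u\|^2+s^2\big(\gamma+\|u\|^2\big).
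\end{equation}

If $\|v-u\|^2>\tau$, then $\varphi<0$, and $s=0$ gives~\eqref{eq:point}. Otherwise take $s=\frac{2m^2-\tau}{2(\gamma+L^2)}$. As $m\le L$, we have $s\in[0,1]$ and $(1-s)\|v\|^2\le(1-s)L^2\le L^2-sm^2$. So~\eqref{eq:expand} yields
\[
\gamma q\le L^2-s(2m^2-\tau)+s^2(\gamma+L^2)
=L^2-\frac{(2m^2-\tau)^2}{4(\gamma+L^2)},
\]
which gives~\eqref{eq:point} because $\varphi\le1$.
\end{proof}

\subsection{Proof of Remark~\ref{rem:sharp}}\label{app:sharp}
\begin{proof}
When $\|v-u\|^2\le\tau$, take $s=\frac{2m^2-\tau}{2(\gamma+m^2)}\in[0,1]$ instead. The terms in $\|u\|^2$ in~\eqref{eq:expand} total $-s(1-s)\|u\|^2\le-s(1-s)m^2$, so
\[
\gamma q\le L^2-s(2m^2-\tau)+s^2(\gamma+m^2)=L^2-\frac{(2m^2-\tau)^2}{4(\gamma+m^2)}.
\]
The other case and the summation are unchanged.
\end{proof}

\end{document}
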